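# Short proofs of bounds on approximation of real-valued Boolean functions by perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give simpler proofs of the two principal results of Kůrková, Savický and Hlaváčková (1998). The first bounds the error of $n$-term approximation from an orthonormal basis in terms of the $l_1$ and $l_2$-norms, and is tight within a factor of two. We obtain its tightness from the intermediate value theorem on two line segments. The second is an exponential lower bound on variation with respect to half-spaces for functions with Hadamard communication matrices. We derive it from the fact that a walk with steps $\pm2$ visits every intermediate level, without partitioning a matrix or using Lindsey's lemma.

**Keywords.** Perceptron network, rate of approximation, orthonormal basis, variation with respect to half-spaces, Hadamard matrix.

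## 1 Introduction

The estimates of Maurey, Jones (1992) and Barron (1993) bound the error of a network with $n$ hidden units by $c/\sqrt n$, where $c$ is a norm of the target function. Mhaskar and Micchelli (1994) obtained bounds of this form by keeping the largest terms of an orthonormal expansion.

Kůrková, Savický and Hlaváčková (1998), cited below as KSH, sharpened the latter method and applied it to functions of $d$ Boolean variables. They do not label a main theorem. We take it to be their tight estimate for orthonormal bases (Theorems 2.7–2.10), with its consequences for networks (Corollaries 3.2 and 3.3). The other candidate is their exponential lower bound on variation (Theorem 3.7). We prove both at full strength and from the definitions.

The upper half of the first result already has short proofs. Besides KSH, the bound $\|f\|_1/(2\sqrt n)$ appears in Gilbert et al. (2007), Needell (2009, Lemma 3.1.19) and Foucart and Rauhut (2013, Theorem 2.5). Our version of this step is only slightly shorter, and we claim no new idea for it. Most of the work in KSH lies in proving tightness when both norms are prescribed. They write down a vector with these norms in radicals, round a dimension parameter, and transform the resulting error in two different ways. We show that the vector need not be computed at all. This also covers $n=2,3$, where the last inequality of their proof, $(1-1/n)/\sqrt2\ge1/2$, fails.

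For the second result, KSH follow Hajnal et al. (1987). They cut the matrix of a perceptron into blocks of a suitable size, count the mixed blocks, merge the others into rectangles, and apply Lindsey's lemma. Kůrková (2018) obtained a stronger bound using a recursive partition. Our proof keeps only the initial sorting of columns and replaces the rest by one sum of squares.

Section 2 states the estimate for orthonormal bases, and section 3 the results on networks. Section 4 compares the arguments with earlier ones. The proofs are collected in section 5.

## 2 Rates of approximation from an orthonormal basis

Let $\mathcal A=\{g_1,\dots,g_m\}$ be an orthonormal basis of a real Hilbert space $\mathcal X$. For $\mathcal G\subseteq\mathcal X$, write $\operatorname{span}_n\mathcal G$ for the set of linear combinations of at most $n$ elements of $\mathcal G$. Put

$$\|f\|_{1,\mathcal A}=\sum_{i=1}^m|f\cdot g_i|,\qquad e_n(f)=\min_{h\in\operatorname{span}_n\mathcal A}\|f-h\|_2 .$$

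For $n\ge2$ and $0<r\le b$, let

$$U_n(b,r)=\min\left\{\frac{b}{2\sqrt{n-1}}\left(1-\frac{r^2}{b^2}\right),\ r\right\}.$$

**Theorem 2.1 (KSH, Theorems 2.7–2.10)**

*(i) For every $f\in\mathcal X$ and $n\ge1$,*
$$e_n(f)\le\frac{\|f\|_{1,\mathcal A}}{2\sqrt n}.$$
*If $2n\le m$, equality is attained for every prescribed value of $\|f\|_{1,\mathcal A}$.*

*(ii) For every nonzero $f\in\mathcal X$ and $n\ge2$,*
$$e_n(f)\le U_n(\|f\|_{1,\mathcal A},\|f\|_2).$$

*(iii) Let $n\ge2$, $0<r\le b$ and $\max\{2n-1,b^2/r^2\}\le m$. Then some $f\in\mathcal X$ with $\|f\|_{1,\mathcal A}=b$ and $\|f\|_2=r$ satisfies*
$$e_n(f)\ge\tfrac12U_n(b,r).$$

The condition $n\ge2$ is implicit in KSH, whose formulas have the same denominator $\sqrt{n-1}$. A remark after the proof shows that this condition is needed in (iii), and that the factor $\frac12$ cannot be increased.

## 3 Approximation by perceptron networks

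Consider the real functions on $\{0,1\}^d$ with inner product $f\cdot g=\sum_xf(x)g(x)$. Let $\mathcal H_d$ be the set of signum perceptrons $x\mapsto\operatorname{sgn}(v\cdot x+c)$, where $v\in\mathbb R^d$, $c\in\mathbb R$ and $\operatorname{sgn}(0)=1$. Networks with $n$ such hidden units and a linear output compute the functions in $\operatorname{span}_n\mathcal H_d$.

### 3.1 Upper bounds on the error

The Fourier basis consists of the functions $2^{-d/2}(-1)^{u\cdot x}$, $u\in\{0,1\}^d$, and the Euclidean basis consists of the indicators of points. Both are orthonormal. Denote the corresponding $l_1$-norms of $f$ by $\|\tilde f\|_1$ (the spectral norm) and $\|f\|_1$.

**Corollary 3.1 (KSH, Corollaries 3.2 and 3.3)** *For every $f:\{0,1\}^d\to\mathbb R$ and $n\ge1$ there are $p\in\operatorname{span}_{dn+1}\mathcal H_d$ and $q\in\operatorname{span}_{n+1}\mathcal H_d$ with*

$$\|f-p\|_2\le\frac{\|\tilde f\|_1}{2\sqrt n},\qquad\|f-q\|_2\le\frac{\|f\|_1}{2\sqrt n}.$$

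### 3.2 An exponential lower bound on variation

The norm that governs the Maurey–Jones–Barron estimate for these networks is the variation with respect to $\mathcal H_d$ (Barron, 1992; Kůrková, 1997). As $\mathcal H_d$ is finite, it is given by

$$V(f,\mathcal H_d)=\min\Big\{\sum_{g\in\mathcal H_d}|w_g|\ ;\ f=\sum_{g\in\mathcal H_d}w_g\,g\Big\}.$$

Let $d\ge 2$ be even and $N=2^{d/2}$. The *communication matrix* of $f$ is the $N\times N$ table of its values, in which the first $d/2$ variables select the row and the others select the column. A matrix $M\in\{-1,1\}^{N\times N}$ is *Hadamard* if $M^TM=NI$. The inner product mod 2 has such a communication matrix.

**Theorem 3.2 (KSH, Lemma 3.6 and Theorem 3.7, with explicit constants)** *If $f:\{0,1\}^d\to\{-1,1\}$ has a Hadamard communication matrix, then $|f\cdot g|\le6^{1/3}\,2^{5d/6}$ for all $g\in\mathcal H_d$, and*

$$V(f,\mathcal H_d)\ge6^{-1/3}\,2^{d/6}.$$

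## 4 Discussion

The proof of Theorem 2.1(i) and (ii) uses familiar ingredients. Sorting the coefficients follows Mhaskar and Micchelli (1994), and setting the largest one aside follows KSH. Bounding small coefficients by the mean of larger ones is standard in compressed sensing (see Morgan & Nelson, 2016), and Needell (2009) also finishes with the arithmetic-geometric mean inequality.

In part (iii), our two segments are edges of the simplex of nonincreasing probability vectors, whose vertices Foucart and Rauhut (2013) use for the upper bound. The vectors on the first segment also occur in Lemma 5.1 of KSH. The simplification is to continue along a second edge and to let continuity match the $l_2$-norm. Each segment then yields one term of the minimum in $U_n$ by a one-line estimate.

For Theorem 3.2, the other proofs known to us either decompose a staircase matrix into rectangles or rest on a substantial inequality. Two such inequalities are the Rademacher–Menshov inequality (see Bednorz, 2006) and the logarithmic bound for triangular truncation (Kwapień & Pełczyński, 1970). Like the recursive partition of Kůrková (2018), they give a lower bound of order $2^{d/4}/d$. Our argument does not reach that later improvement. It gives the exponent of KSH with no decomposition, induction or auxiliary parameter, and lowers the constant in their correlation estimate from at least $4$ to $6^{1/3}<2$.

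The underlying principle is classical: a slowly varying function with one large value has a large mean square. Gallagher (1967), for example, used a form of it for the large sieve. We have not seen it applied to the present problem.

## 5 Proofs

**Proof of Theorem 2.1.**

Let $a_1\ge a_2\ge\cdots$ be the absolute values of the coefficients of $f$, followed by zeros. By orthonormality, a best approximation keeps the $n$ largest, so

$$e_n(f)^2=\sum_{i>n}a_i^2 .$$

*(i) and (ii).* Put $b=\|f\|_{1,\mathcal A}$ and $r=\|f\|_2$. For $0\le j<n$, let $H=a_{j+1}+\dots+a_n$ and $T=\sum_{i>n}a_i$. Every $a_i$ with $i>n$ is at most $H/(n-j)$, and hence

$$4(n-j)\,e_n(f)^2\le4HT\le(H+T)^2. \tag{1}$$

For $j=0$ we have $H+T=b$, which gives (i). Equality holds for $f=\frac b{2n}(g_1+\dots+g_{2n})$.

For $j=1$ we have $H+T=b-a_1\le b-r^2/b$, because $r^2\le a_1b$. Together with $e_n(f)\le r$, this gives (ii).

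*(iii).* By scaling assume $b=1$, so that $1/\sqrt m\le r\le1$. Let $u_k=(g_1+\dots+g_k)/k$. Move along straight segments from $u_1$ to $u_{2n-1}$ and then to $u_m$. The coefficients stay nonnegative and nonincreasing with sum $1$, while the $l_2$-norm passes continuously from $1$ to $1/\sqrt m$. Stop at a point $f$ with $\|f\|_2=r$, and put $t=a_2$.

If $f$ is on the first segment, its coefficients are $a_1$, then $2(n-1)$ copies of $t$, then zeros. Thus $e_n(f)=t\sqrt{n-1}$, and

$$1-r^2\le1-a_1^2\le2(1-a_1)=4(n-1)t=4\sqrt{n-1}\;e_n(f).$$

If $f$ is on the second segment, its first $2n-1$ coefficients equal $t$. Thus $e_n(f)^2\ge(n-1)t^2\ge nt^2/2$, and

$$r^2=nt^2+e_n(f)^2\le3\,e_n(f)^2 .$$

In either case $e_n(f)\ge\frac12U_n(1,r)$. □

*Remark.* Let $f$ have norms $r<b$, with $r/b$ close to $1$. Then $e_1(f)\le b-a_1\le b-r^2/b<r/2$. So (iii) would be false for $n=1$ if the division by zero were read as $+\infty$.

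For $n\ge2$, combine $b^2-r^2\ge2a_1(b-a_1)\ge2(r^2/b)(b-a_1)$ with (1) for $j=1$. Since the first term of $U_n$ is now the smaller one, we get $e_n(f)\le\frac{b^2}{2r^2}U_n(b,r)$. Letting $r/b\to1$ shows that the factor $\frac12$ is optimal.

**Proof of Corollary 3.1.**

For $u,x\in\{0,1\}^d$,

$$(-1)^{u\cdot x}=1+\sum_{j=1}^d(-1)^j\big(1+\operatorname{sgn}(u\cdot x-j)\big),$$

since the $j$-th summand is $2(-1)^j$ for $j\le u\cdot x$ and zero otherwise. The indicator of the point $u$ is $\frac12\big(1+\operatorname{sgn}(-\rho(u,x))\big)$, where the Hamming distance $\rho(u,x)=\sum_i(u_i+x_i-2u_ix_i)$ is affine in $x$.

The constant $1$ belongs to $\mathcal H_d$ and can be shared by all terms. Hence a combination of $n$ Fourier basis functions needs at most $dn+1$ perceptrons, and a combination of $n$ indicators needs at most $n+1$. Apply Theorem 2.1(i) to each basis. □

**Proof of Theorem 3.2.**

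Let $M$ be the communication matrix of $f$, and fix $g\in\mathcal H_d$. The matrix of $g$ has entries $\operatorname{sgn}(\alpha_i+\beta_j)$ for some reals $\alpha_i,\beta_j$. Order the columns of both matrices so that $\beta_1\le\dots\le\beta_N$, which keeps $M$ Hadamard. Each row of the matrix of $g$ is now one of $y_0,\dots,y_N$, where $y_k$ has $k$ entries $-1$ followed by $N-k$ entries $1$. Writing $M_i$ for the $i$-th row of $M$, we get

$$|f\cdot g|\le\sum_{i=1}^Nh_i,\qquad\text{where } h_i=\max_{0\le k\le N}|M_i\cdot y_k|.$$

The even integers $M_i\cdot y_0,\dots,M_i\cdot y_N$ form a walk with steps $\pm2$. As $y_N=-y_0$, the walk passes through $0$, so its absolute value takes each of the values $2,4,\dots,h_i$. This remains true without the index $k=0$, whose absolute value recurs at $k=N$. Therefore

$$\sum_{k=1}^N(M_i\cdot y_k)^2\ge2^2+4^2+\dots+h_i^2=\frac{h_i(h_i+1)(h_i+2)}6\ge\frac{h_i^3}6 .$$

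Sum over $i$ and use $\|My_k\|_2^2=N\|y_k\|_2^2=N^2$ to obtain $\sum_ih_i^3\le6N^3$. By convexity of $t^3$ on $[0,\infty)$,

$$|f\cdot g|^3\le\Big(\sum_ih_i\Big)^3\le N^2\sum_ih_i^3\le6N^5 .$$

This is the first assertion. Finally, if $f=\sum_gw_g\,g$, then

$$N^2=f\cdot f=\sum_gw_g\,(f\cdot g)\le(6N^5)^{1/3}\sum_g|w_g| ,$$

so $V(f,\mathcal H_d)\ge(N/6)^{1/3}=6^{-1/3}\,2^{d/6}$. □
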